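# The sharp independence threshold for eigenvalue fluctuations of symmetric circulant matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much independence is needed in the central limit theorem for linear eigenvalue statistics of the symmetric circulant matrix $SC_n$. The entries are only $k_n$-wise independent. Their common law is any law with mean zero, variance one and finite moments, so random signs are included. For $\operatorname{Tr}|SC_n|^p$, where $p>0$ is not an even integer, the theorem holds for all such entries if and only if $k_n/n^{1/(p+1)}\to\infty$. If this ratio tends to zero, every probability law on $\mathbb R$ occurs as the limit, with the usual centring and scaling. We also find the critical exponent of each test function that is smooth and tempered at infinity and has finite $L^1$-smoothness greater than one. For eigenvalue counts and $n^\epsilon\le k_n\le n^{1-\epsilon}$, the largest possible fluctuation has order $n/\sqrt{k_n}$.

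**Keywords:** Symmetric circulant matrix, linear statistics of eigenvalues, $k$-wise independence, Riesz product, Brascamp–Lieb inequality.

## 1. Introduction and main results

For a real symmetric matrix $M$ and a test function $f$, the sum of $f$ over the eigenvalues of $M$ is the linear eigenvalue statistic $\operatorname{Tr}f(M)$. Its fluctuations are known for many ensembles with independent entries. See [14, 20] for Wigner matrices and [8] for Gaussian Toeplitz matrices.

For symmetric circulant matrices, Adhikari and Saha [1] treated Gaussian entries. Maurya and Saha [15] treated polynomial $f$ and independent entries with bounded moments. Later work covers Brownian entries [7] and correlated Gaussian entries [17]. The proof in [15] computes moments, so it uses the independence of only boundedly many entries at a time. We determine how far independence can be weakened when $f$ is not a polynomial.

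The closest work on limited independence that we know is the following. Soloveychik, Xiang and Tarokh [19] studied traces of powers and the spectral distribution of Wigner matrices with $k$-wise independent signs. For a single linear form, $k$-wise independence determines the distribution function up to an error of about $k^{-1/2}$, and this is essentially optimal [4, 10, 11]. Boppana, Håstad, Lee and Viola [6] found when a sum of $k$-wise independent bits can be confined to one residue class. Our lower bounds require control of a positive proportion of the $n$ eigenvalues simultaneously.

Throughout, $\mu$ is a fixed law with mean zero, variance one and finite moments of all orders. Its moments are denoted by $\mu_r$. Put $N=\lfloor n/2\rfloor$. A **$k$-wise independent input** is a random vector $(X_0,\dots,X_N)$ in which any $k$ or fewer coordinates are independent with law $\mu$. Its joint law may depend on $n$. Define
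$$SC_n=\frac1{\sqrt n}\Big(X_{\min(|i-j|,\,n-|i-j|)}\Big)_{i,j=1}^n,\qquad w_f=\frac{\operatorname{Tr}f(SC_n)-\mathrm E\operatorname{Tr}f(SC_n)}{\sqrt n}.$$

Let $\mathcal F_\infty$ be the class of real smooth functions whose derivatives all grow at most polynomially. For $s>1$, let $\mathcal F_s$ consist of the sums $f=g+\psi$, where $g\in\mathcal F_\infty$ and $\psi$ is a continuous, compactly supported function in the Besov space $B^s_{1,\infty}$. This means that for an integer $r>s$, the $r$-th difference of $\psi$ with step $\delta$ has $L^1$ norm $O(\delta^s)$. For example, $|x|^p\in\mathcal F_{p+1}$ for $p>0$.

Let $Z$ be a standard Gaussian variable independent of $X_0$, and set
$$a_1=\mathrm E[Zf(Z)],\quad a_2=\mathrm E[(Z^2-1)f(Z)],\quad \sigma_f^2=2\operatorname{Var}f(Z)-2a_1^2+\tfrac12(\mu_4-3)a_2^2 .$$
We begin with a sufficient condition.

**Theorem 1.** *Suppose $f\in\mathcal F_s$ with $s>1$, and $k_n/n^{1/s}\to\infty$. Then every sequence of $k_n$-wise independent inputs satisfies*
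$$w_f\xrightarrow{d}a_1X_0+\sigma_fZ.\tag{1}$$
*If $f$ is a polynomial, $k_n\to\infty$ is enough.*

Our main result is that this condition cannot be improved, for any $\mu$. Below the threshold, there is no restriction on the limit at all.

**Theorem 2.** *Suppose $f(x)=|x|^p$, where $p>0$ is not an even integer.*

*(i) The convergence $w_f\xrightarrow{d}N(0,\sigma_f^2)$ holds for all $k_n$-wise independent inputs if and only if $k_n/n^{1/(p+1)}\to\infty$.*

*(ii) If $k_n/n^{1/(p+1)}\to0$, then for every probability law $\nu$ on $\mathbb R$ there are $k_n$-wise independent inputs with $w_f\xrightarrow{d}\nu$.*

Thus the energy $\operatorname{Tr}|SC_n|$ of a random sign circulant has threshold exactly $\sqrt n$. With $o(\sqrt n)$-wise independent signs, its limit can be Cauchy or a point mass.

Next we identify the exponent of an individual test function.

**Theorem 3.** *Suppose $f$ lies in some $\mathcal F_s$ with $s>1$, and $s(f)=\sup\{s:f\in\mathcal F_s\}$ is finite. If $\alpha>1/s(f)$, then (1) holds for all $n^\alpha$-wise independent inputs. If $0<\alpha<1/s(f)$, then every law on $\mathbb R$ is the limit of $w_f$ along a subsequence, for some $n^\alpha$-wise independent inputs.*

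For eigenvalue counts, no exponent below one suffices.

**Theorem 4.** *Fix $y\in\mathbb R$ and $\epsilon>0$, and suppose $n^\epsilon\le k_n\le n^{1-\epsilon}$. Let $\mathcal N_n$ be the number of eigenvalues of $SC_n$ in $(-\infty,y]$. Then*
$$\sup\mathrm E|\mathcal N_n-\mathrm E\mathcal N_n|\asymp n/\sqrt{k_n},$$
*where the supremum is over $k_n$-wise independent inputs. For suitable such inputs and some $b_n\asymp n/\sqrt{k_n}$, the ratio $(\mathcal N_n-\mathrm E\mathcal N_n)/b_n$ converges in law to a fair random sign.*

**Remark 5.** For $f(x)=x^3$, the limit in (1) is $3X_0+\sqrt{12}\,Z$. So the Gaussian limit stated in [15, Theorem 2] requires that $a_1=0$ or that $X_0$ be Gaussian. For this reason we prove the polynomial case instead of quoting it.

Section 2 proves Theorem 1 by Fourier smoothing and Taylor expansion, in the spirit of [11]. Section 3 contains the main construction and proves Theorem 2. It weights the independent input by a Riesz product in the eigenvalues, and then corrects the weight to obtain exact $k$-wise independence. Section 4 proves Theorems 3 and 4.

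## 2. Proof of Theorem 1

We write $\mathrm E_0$ for expectation under the fully independent input and $\phi$ for the characteristic function of $\mu$. The standard Gaussian law is $\gamma$, and $\gamma(g)=\int g\,d\gamma$. We abbreviate $\operatorname{Tr}f(SC_n)$ to $\operatorname{Tr}f$. The symbol $O_*(\cdot)$ denotes a bound in every $L^a$ with $a<\infty$. Fourier transforms are normalised by $h(x)=\int e^{itx}\hat h(t)\,dt$. We always take $n$ large.

Let $\theta_l=2\pi l/n$ and $I=\{l:1\le l<n/2\}$. The eigenvalues of $SC_n$ are
$$\lambda_l=\sum_{j=0}^Nv_l(j)X_j,\qquad 0\le l<n.$$
Here $v_l(j)=2n^{-1/2}\cos(j\theta_l)$, except that this value is halved for $j\in\{0,n/2\}$. Note that $\lambda_{n-l}=\lambda_l$.

For $t\in\mathbb R^I$, put
$$U_t(x)=2n^{-1/2}\sum_{l\in I}t_l\cos(\theta_lx).$$
For $j\in I$, the coefficient of $X_j$ in $\langle t,\lambda\rangle$ is $U_t(j)$. Parseval's identity gives
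$$\sum_{j=0}^{n-1}U_t(j)^2=2\|t\|^2,\quad\sum_{j\in I}U_t(j)^2\le\|t\|^2,\quad\sum_{j=0}^N\Big(\sum_{l=0}^{n-1}c_lv_l(j)\Big)^2\le4\sum_lc_l^2.\tag{2}$$
For a function $S$ of independent variables and $a\ge2$, the inequalities of Burkholder and Minkowski give
$$\|S-\mathrm ES\|_a^2\le C_a\sum_j\big\|S-S|_{X_j=0}\big\|_a^2.\tag{3}$$

**Lemma 6.** *Suppose the $X_j$ are independent and centred, with uniformly bounded moments of each order. Suppose all but at most three have variance one. For a polynomial $Q$ and real $|c_l|\le1$,*
$$S:=\sum_{l=0}^{n-1}c_l\big(Q(\lambda_l)-\gamma(Q)\big)=O_*(\sqrt n).$$

*Proof.* For $l\in I$, the variance of $\lambda_l$ is $1+O(1/n)$ and its higher cumulants are $O(n^{-1/2})$. Hence $\mathrm ES=O(\sqrt n)$.

We induct on $\deg Q$, the constant case being trivial. By Taylor's formula,
$$S|_{X_j=0}-S=\sum_{r\ge1}\frac{(-X_j)^r}{r!}\sum_lc_lv_l(j)^rQ^{(r)}(\lambda_l).$$
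The terms with $r\ge2$ are $O_*(1)$. By induction, the first term is $-X_j\gamma(Q')\sum_lc_lv_l(j)+O_*(1)$. Now apply (3) and (2). ∎

**Lemma 7.** *Let $Q$ be a polynomial.*

*(i) For the independent input, $w_Q-w_Q|_{X_j=0}=O_*(n^{-1/2})$ uniformly in $j\in I$.*

*(ii) For $k_n$-wise independent inputs with $k_n\to\infty$, (1) holds for $Q$, and the second moments converge.*

*Proof.* Write $n^{-1/2}\operatorname{Tr}Q=\sum_rB_{j,r}X_j^r$, with $B_{j,r}$ free of $X_j$. Lemma 6 gives
$$B_{j,r}=\frac{\gamma(Q^{(r)})}{r!\sqrt n}\sum_lv_l(j)^r+O_*(n^{-r/2}).\tag{4}$$
The sum vanishes for $r=1$ if $j\ne0$, and for $r=3$ if $n\nmid3j$. In particular, (i) holds.

For (ii), first take the independent input. Write
$$Q=\gamma(Q)+a_1x+\tfrac12a_2(x^2-1)+Q_*,$$
so that $\gamma(Q_*)=\gamma(Q_*')=\gamma(Q_*'')=0$. Let $\Psi=n^{-1/2}\sum_{j\in I}(X_j^2-1)$. Let $\Phi$ be $n^{-1/2}\operatorname{Tr}Q_*$, with $X_0$ and (for even $n$) $X_{n/2}$ set to zero. By (4),
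$$w_Q=a_1X_0+a_2\Psi+\Phi-\mathrm E\Phi+O_*(n^{-1/2}).\tag{5}$$

Replace the pairs $(X_j,X_j^2-1)$, $j\in I$, one at a time by independent centred Gaussian pairs $(G_j,G_j')$ with the same covariance. Fix $\alpha,\beta\in\mathbb R$. By (4), the part of $\alpha\Phi+\beta\Psi$ that depends on the $j$-th pair $(x,y)$ is
$$\alpha B_{j,1}x+\beta n^{-1/2}y+\alpha B_{j,2}x^2+O_*(n^{-3/2}),$$
where now $B_{j,1}=O_*(n^{-1/2})$ and $B_{j,2}=O_*(n^{-1})$. A second order expansion shows that each replacement changes $\mathrm Ee^{i(\alpha\Phi+\beta\Psi)}$ by $O(n^{-3/2})$. For the possible index $j=n/3$, both errors are $O(1/n)$ instead.

Now insert independent $N(0,2)$ variables at the indices $0$ and $n/2$. This changes $\Phi$ by $O_*(n^{-1/2})$ and makes $\lambda_0,\dots,\lambda_N$ independent. They are standard Gaussian for $l\in I$. We have $G_j'=\mu_3G_j+G_j''$, with the $G_j''$ independent of the $G_j$. Up to negligible errors,
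$$\Phi=\frac2{\sqrt n}\sum_{l\in I}Q_*(\lambda_l),\qquad\Psi=\frac{\mu_3}2\lambda_0+\frac1{\sqrt n}\sum_{j\in I}G_j''.$$
These two expressions are independent. So $a_2\Psi+\Phi$ has a centred Gaussian limit with variance $a_2^2(\mu_4-1)/2+2\gamma(Q_*^2)=\sigma_Q^2$. By Lemma 6, all its moments converge.

Finally, take $k_n$-wise independent inputs and condition on any fixed event of positive probability for $X_0$. Each moment of $a_2\Psi+\Phi$ eventually equals its value under independence. The error in (5) is a polynomial of bounded degree, so its second moment is also unchanged. The method of moments gives (ii). ∎

For $S\subset I$ with $|S|\in\{1,2\}$, put $\omega_S=n^{-1/2}$ if three elements of $S\cup-S$, with repetition allowed, sum to zero modulo $n$. Otherwise put $\omega_S=1/n$. Only $O(n)$ sets are of the first kind, so $\sum_S\omega_S=O(n)$.

**Lemma 8.** *For such $S$, and $t\in\mathbb R^S$ with $\|t\|\le c_\mu\sqrt n$,*
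$$\big|\mathrm E_0e^{i\langle t,\lambda\rangle}-e^{-\|t\|^2/2}\big|\le C_\mu\omega_Se^{-\|t\|^2/8}.$$

*Proof.* Let $u_j$ be the coefficient of $X_j$ in $\langle t,\lambda\rangle$. Orthogonality of characters gives
$$\sum u_j^2=\|t\|^2(1+O(1/n)),\quad\sum u_j^3=O(\omega_S\|t\|^3),\quad\sum u_j^4=O(\|t\|^4/n).$$
Near zero, $\log\phi(u)=-u^2/2-i\mu_3u^3/6+O(u^4)$. So $\sum\log\phi(u_j)=-\|t\|^2/2+\vartheta$, where $|\vartheta|\le C\omega_S(1+\|t\|^4)$. For small $c_\mu$, we also have $|\vartheta|\le\|t\|^2/4$. Now use $|e^\vartheta-1|\le|\vartheta|e^{|\vartheta|}$. ∎

**Lemma 9.** *Consider $k$-wise independent inputs with $n^\epsilon\le k\le n^{1-\epsilon}$.*

*(i) There is an absolute $c>0$ such that, uniformly in $l,l'$ and $|t|,|t'|\le c\sqrt k$,*
$$(\mathrm E-\mathrm E_0)e^{it\lambda_l+it'\lambda_{l'}}=O(n^{-D})\quad\text{for every }D.$$

*(ii) For $g\in\mathcal F_\infty$, we have $\mathrm E\operatorname{Tr}g=\mathrm E_0\operatorname{Tr}g+o(1)$ and $\limsup\mathrm Ew_g^2\le C_\mu\gamma(g'^2+g''^2)$.*

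*Proof.* (i) We may take $k$ even. The coefficients $u_j$ of $t\lambda_l+t'\lambda_{l'}$ satisfy $|u_j|\le n^{-\epsilon/2}$ and $\sum u_j^2\le16c^2k$. Replace $u_jX_j$ by $Y_j=u_jX_j\mathbf 1\{|X_j|\le n^{\epsilon/2}\}$. A union bound shows that this costs $O(n^{-D})$.

Let $S=\sum(Y_j-\mathrm EY_j)$. Its first $k$ moments agree under $\mathrm E$ and $\mathrm E_0$. Since $|Y_j|\le1$,
$$|(\mathrm E-\mathrm E_0)e^{iS}|\le\frac{2\mathrm E_0S^k}{k!}\le2^{1-k}\mathrm E_0\cosh(2S)\le2^{1-k}e^{C\sum u_j^2}.$$
For small $c$, this is exponentially small in $k$.

(ii) Each fixed moment of $\lambda_l$ is bounded. So we may cut $g$ off smoothly at scale $n^\delta$, at a cost $O(n^{-D})$. The resulting Fourier transform is $O(n^{C_r\delta}(1+|t|)^{-r})$. Choose $r$ large and then $\delta$ small. Fourier inversion and (i) show that $\mathrm E-\mathrm E_0$ is $O(n^{-3})$ on $g(\lambda_l)$ and on $g(\lambda_l)g(\lambda_{l'})$.

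It remains to bound the variance of $S=\operatorname{Tr}g$ under independence. Let $S_j',S_j''$ be its first two derivatives in $X_j$ at $X_j=0$. The third derivative is $O_*(n^{-1/2})$, uniformly between $0$ and $X_j$. Up to errors of that size,
$$S-S|_{X_j=0}=X_jS_j'+\tfrac12X_j^2S_j'',\qquad\partial_jS=S_j'+X_jS_j'',\qquad\partial_j^2S=S_j''.$$
As $X_j$ is independent of $(S_j',S_j'')$, (3) and (2) give
$$\operatorname{Var}S\le C_\mu\sum_j\mathrm E_0\big[(\partial_jS)^2+(\partial_j^2S)^2\big]+O(1)\le C_\mu\sum_l\mathrm E_0(g'^2+g''^2)(\lambda_l)+O(1).$$
The $\lambda_l$, $l\in I$, converge to $\gamma$ uniformly in $l$ and have bounded moments. This proves (ii). ∎

The next notion covers both arbitrary $k$-wise independent inputs and those built in Section 3.

**Definition 10.** A sequence of inputs is *regular with data $(\tau,A,h)$*, where the data depend on $n$, if the following hold for some fixed $\epsilon>0$.

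- The inputs are $n^\epsilon$-wise independent, $n^\epsilon\le\tau\le\sqrt n$, and $A\subset I$.
- The function $h$ is real, $|h|\le1$, $|\hat h|\le1$, and $\hat h$ is supported in $n^\epsilon\le|t|\le n$.
- Put $\gamma_l=(1+h)\gamma$ for $l\in A$ and $\gamma_l=\gamma$ otherwise. For $S\subset I$ with $|S|\in\{1,2\}$ and $t\in[-\tau,\tau]^S$,
$$\Big|\mathrm Ee^{i\langle t,\lambda\rangle}-\prod_{l\in S}\int e^{it_lx}d\gamma_l(x)\Big|\le C_\mu\omega_S.\tag{6}$$

Here $C_\mu$ is a fixed large constant depending only on $\mu$.

By Lemmas 8 and 9, all $k$-wise independent inputs with $n^\epsilon\le k\le n^{1-\epsilon}$ are regular with data $(c\sqrt k,\emptyset,0)$.

Fix a smooth even $\chi:\mathbb R\to[0,1]$, supported in $[-1,1]$ and equal to one on $[-\frac12,\frac12]$. Define $\psi_\tau$ by $\hat\psi_\tau(t)=\chi(t/\tau)\hat\psi(t)$.

**Result 11** (see [21]). A continuous, compactly supported $\psi$ lies in $B^s_{1,\infty}$ if and only if $\|\psi_{2\tau}-\psi_\tau\|_1=O(\tau^{-s})$ as $\tau\to\infty$. Multiplication by a smooth, compactly supported function preserves this space.

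Let $\mathrm V$ denote total variation. For such $\psi$ and $s>1$, dyadic summation and Bernstein's inequality give
$$\|\psi-\psi_\tau\|_1+\tau^{-1}\mathrm V(\psi-\psi_\tau)=O(\tau^{-s}),\qquad\hat\psi(t)=O(|t|^{-s}).\tag{7}$$
If $\psi$ has compact support and bounded variation, (7) holds with $s=1$.

**Lemma 12.** *For $f=g+\psi$ and data $(\tau,A,h)$, put $b=2|A|\gamma(\psi h)$.*

*(i) Let $f\in\mathcal F_s$ with $s>1$, and let $\delta>0$. There are a polynomial $Q$ with $\gamma((f-Q)^2)\le\delta^2$ and numbers $M_n$ such that every regular sequence with $\tau^s/\sqrt n\to\infty$ satisfies*
$$\limsup\mathrm E\Big|\frac{\operatorname{Tr}f-M_n-b}{\sqrt n}-w_Q\Big|\le\delta.$$

*(ii) Let $g\in\mathcal F_\infty$, and let $\psi$ have compact support and bounded variation. There are numbers $M_n$ such that every regular sequence satisfies*
$$\mathrm E|\operatorname{Tr}f-M_n-b|\le C(\sqrt n\log n+n/\tau).$$

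*Proof.* Put $\Xi(F)=2\sum_{l\in I}(F(\lambda_l)-\gamma_l(F))$. Expanding the square and using (6) gives $\mathrm E|\Xi(e^{it\cdot})|^2\le C_\mu n$ for $|t|\le\tau$. Hence, for fixed $L\ge1$,
$$\mathrm E|\Xi(\psi_\tau-\psi_L)|\le C_\mu\sqrt n\int_{L/2\le|t|\le\tau}|\hat\psi(t)|\,dt.\tag{8}$$

Take an integrable majorant of $\mathbf 1_{[-1,1]}$ whose Fourier transform is supported in $[-1,1]$. Rescaling it and using (6) shows that $\lambda_l$ lies in any given interval of length $1/\tau$ with probability at most $C/\tau$. Summing over such intervals gives $\mathrm E|F(\lambda_l)|\le C(\|F\|_1+\mathrm V(F)/\tau)$. By (7),
$$\mathrm E|\Xi(\psi-\psi_\tau)|\le Cn\tau^{-s}.\tag{9}$$

The Fourier supports of $\psi_L$ and $h$ are at distance at least $n^\epsilon-L$, so $\gamma(\psi_Lh)=o(1/n)$. Put $M_n=\mathrm E_0\operatorname{Tr}(g+\psi_L)+n\gamma(\psi-\psi_L)$. By Lemma 9(ii),
$$\operatorname{Tr}f-M_n-b=\sqrt n\,w_{g+\psi_L}+\Xi(\psi-\psi_L)+O(1).$$
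Taking $L=1$ proves (ii).

For (i), choose $L$ so large that (8) is at most $\delta\sqrt n/2$ and $\psi_L$ is close to $\psi$ in $L^2(\gamma)$. Then let $Q$ be a long partial sum of the Hermite series of $g+\psi_L$. These sums converge in $L^2(\gamma)$ together with their first two derivatives. Lemma 9(ii), applied to $g+\psi_L-Q$, finishes the proof. ∎

*Proof of Theorem 1.* The polynomial case is Lemma 7. Otherwise, decrease $k_n$ so that $k_n\le n^{1/s}\log n$, keeping $k_n/n^{1/s}\to\infty$. The inputs are regular with $\tau=c\sqrt{k_n}$ and $b=0$. Lemma 12(i) gives $\limsup\mathrm E|w_f-w_Q|\le2\delta$. Both $a_1$ and $\sigma_f$ are continuous in $f\in L^2(\gamma)$. Apply Lemma 7 and let $\delta\to0$. ∎

## 3. Proof of Theorem 2

Fix $0<\epsilon<1/4$ and an integer $q\ge1$, and put $J=\{j\in I:q\mid j\}$. Constants $c,C$ may now depend on $\mu,\epsilon,q$. The following lemma is the main construction.

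**Lemma 13.** *There are $\kappa=\kappa(\mu,\epsilon,q)\in(0,1)$ and sets $A_n\subset I$ with $|A_n|\ge\kappa n$ such that the following holds for large $n$. Let $n^\epsilon\le T\le n^{1/2-\epsilon}$ and $A\subset A_n$. Let $h$ be real, with $|h|\le1$ and $\hat h$ supported in $T\le|t|\le4T$. Assume either*

*(a) $|\hat h|\le\kappa/T$, or*

*(b) $|\hat h|\le1$ and $|A|\le n^{1-\epsilon/10}$.*

*Then there is a probability density $\rho$ with respect to $\mu^{N+1}$ under which:*

*(i) the variables $X_j$, $j\notin J$, together with any $\kappa T^2$ or fewer of the others, are independent with law $\mu$;*

*(ii) the input is regular with data $(\tau,A,h)$, where $\tau=Tn^{\epsilon/8}$.*

We need two published results.

**Result 14** (Guédon, Mendelson, Pajor and Tomczak-Jaegermann [13, Theorem 3]). Consider an orthonormal system of $M$ functions on a probability space, each bounded by $\sqrt2$, with $M$ large. It has a subsystem of at least $M/2$ functions on whose span
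$$\|\cdot\|_{L^2}\le C\sqrt{\log M}\,(\log\log M)^{5/2}\|\cdot\|_{L^1},$$
with $C$ absolute.

**Result 15** (Ball's form of the Brascamp–Lieb inequality [3]). Suppose $e_j\in\mathbb R^m$ are unit vectors, $c_j>0$, and $\sum c_je_j\otimes e_j$ is the identity. Then for integrable $F_j\ge0$,
$$\int_{\mathbb R^m}\prod_jF_j(\langle e_j,x\rangle)^{c_j}dx\le\prod_j\Big(\int_{\mathbb R}F_j\Big)^{c_j}.$$

Let $H\ge13$ be an integer, to be fixed in Lemma 17. We work in the band
$$\mathcal B=\{l\in I:\pi/2\le qH\theta_l\le\pi\},\qquad|\mathcal B|\sim\frac n{4qH}.$$
For $t\in\mathbb R^I$, define
$$\mathcal D(t)=\sum_{j\in J}\big(1-|\phi(U_t(j))|^2\big),\qquad\Theta(t)=\sum_{j\in J}\min\big(1,U_t(j)^2\big).$$
If $\tilde X$ is the difference of two independent variables with law $\mu$, then
$$\mathcal D(t)=\sum_{j\in J}\mathrm E\big(1-\cos(\tilde XU_t(j))\big)=\tfrac12\sum_{j\in J}\mathrm E\big|e^{i\tilde XU_t(j)}-1\big|^2.\tag{10}$$
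Hence $\sqrt{\mathcal D}$ is even and subadditive, and $\mathcal D(t)\le\|t\|^2$.

**Lemma 16.** *For $t\in\mathbb R^{\mathcal B}$,*
$$\sum_{j\in J}U_t(j)^2\ge\frac{\|t\|^2}{8q}.\tag{11}$$
*There is $A_n\subset\mathcal B$ with $|A_n|\ge|\mathcal B|/2$ such that, for $t\in\mathbb R^{A_n}$,*
$$\Theta(t)\ge c\min(\|t\|^2,n)/\log^2n.\tag{12}$$

*Proof.* Partition $[0,n/2]$ into intervals of length at most $2q$, each containing one point of $J$. For $a=1,2$, with norms taken on $[0,n/2]$,
$$\|U_t\|_{L^a}\le\Big(2q\sum_J|U_t(j)|^a\Big)^{1/a}+2q\|U_t'\|_{L^a}.$$
By Bernstein's inequality, the last term is at most $(2\pi/H)\|U_t\|_{L^a}\le\frac12\|U_t\|_{L^a}$. Since $\|U_t\|_{L^2}=\|t\|$, this proves (11).

Apply Result 14 to the functions $\sqrt2\cos(\theta_lx)$, $l\in\mathcal B$, on $[0,n/2]$ with normalised Lebesgue measure. Let $A_n$ index the subsystem. For $t\in\mathbb R^{A_n}$,
$$\frac{c\sqrt n\,\|t\|}{\log n}\le\sum_J|U_t(j)|\le\sqrt{\Theta(t)}\,(\sqrt n+\|t\|).$$
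The second inequality is Cauchy–Schwarz, applied separately where $|U_t(j)|\le1$ and where $|U_t(j)|>1$. This gives (12). ∎

For a lattice law, $|\phi|$ returns to one. So $\mathcal D$ could be small even when the values $U_t(j)$ are large. We control this by finite differences, a device also used for band-limited signals modulo one [5] and for random trigonometric polynomials [9]. Put $\eta=\epsilon/40$.

**Lemma 17.** *Suppose $H$ is large enough in terms of $\mu$ and $\epsilon$. For each $W\ge1$ there are numbers $1\le d_l\le CW^{\eta/2}$ such that, for all $t\in\mathbb R^{\mathcal B}$ and $\tilde t=(d_lt_l)$,*
$$\Theta(\tilde t)\le CW^\eta\big(\mathcal D(t)+W^{-2}\|t\|^2+1\big).$$

*Proof.* Let $\Delta_au(j)=2u(j)-u(j+a)-u(j-a)$. This operator multiplies the $l$-th coefficient by $2-2\cos(a\theta_l)$. On $\mathcal B$, the multiplier is at most $(\pi/H)^2$ for $a=q$, and lies in $[2,4]$ for $a=qH$.

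Let $r$ be the least positive integer with $H^{2r}\ge W$. Define $d_l\in[2^r,4^r]$ by $U_{\tilde t}=\Delta_{qH}^rU_t$.

Choose a compact interval in $(0,\infty)$ that $\tilde X$ hits with positive probability, and fix $y$ in it. Put $u=yU_t/(2\pi)$. On $J$, write $u=z+e$, with $z$ integer-valued and $|e|\le\frac12$. Then
$$8\|e\|^2\le\sum_J\big(1-\cos(yU_t(j))\big).$$
Wherever $\Delta_q^rz$ is defined, it is an integer. So the number of its nonzero values is at most its sum of squares, which is at most
$$E:=2(\pi/H)^{4r}y^2\|t\|^2+2\cdot16^r\|e\|^2.$$

The operator $\Delta_{qH}^r$ is $\Delta_q^r$ composed with a convolution supported on at most $2rH$ multiples of $q$. Therefore $\Delta_{qH}^rz$ is defined and zero at all but $2rH(E+1)$ points of $J$. At those points $\Delta_{qH}^ru=\Delta_{qH}^re$. Thus
$$\sum_J\min\big(1,(\Delta_{qH}^ru)^2\big)\le2rH(E+1)+16^r\|e\|^2.$$
Average over $y$ with the law of $\tilde X$ conditioned on the interval. By (10),
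$$\Theta(\tilde t)\le HC_0^r\big(\mathcal D(t)+W^{-2}\|t\|^2+1\big),$$
where $C_0\ge16$ depends only on $\mu$. Choose $H$ with $H^{2\eta}\ge C_0$. Then $16^r\le C_0^r\le C_0W^\eta$, as required. ∎

For nonempty $B\subset A$, let $\Omega_B=\{t\in\mathbb R^B:T\le|t_l|\le4T\text{ for all }l\}$, and put
$$\mathcal I(B)=\int_{\Omega_B}e^{-\mathcal D(t)/8}\prod_{l\in B}|\hat h(t_l)|\,dt.$$

**Lemma 18.** *Assume the hypotheses of Lemma 13, with $\kappa$ small enough. For $t\in\Omega_B$ and $m=|B|$,*
$$\mathcal D(t)\ge\begin{cases}mT^2/(16q)&\text{if }m\le n^{\epsilon/2},\\ n^{-\epsilon/20}\min(mT^2,n)\ge T^2n^{9\epsilon/20}&\text{if }m>n^{\epsilon/2}.\end{cases}\tag{13}$$
*Moreover, $\sum_{\emptyset\ne B\subset A}\mathcal I(B)\le n^{-10}$.*

*Proof.* If $m\le n^{\epsilon/2}$, then $\|U_t\|_\infty\le8n^{-\epsilon/2}$. Since $1-|\phi(u)|^2\ge u^2/2$ near zero, (11) gives the first bound. The second follows from (12) and Lemma 17 with $W=n$, because $\|t\|\le n$ and $\|\tilde t\|^2\ge mT^2$.

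We split the sum according to the size of $B$.

**Case I. $m\le n^{1-\epsilon/10}$.** By (13), $\mathcal D(t)\ge mn^{\epsilon/20}$. These sets contribute at most
$$\sum_{m\ge1}(6nT)^m\exp(-mn^{\epsilon/20}/8)=o(n^{-10}).$$

**Case II. $m>n^{1-\epsilon/10}$.** This case occurs only under (a). The pointwise bound is now too weak, so we estimate the integral. The Brascamp–Lieb inequality is used for small ball probabilities in a similar way in [18].

Let $\zeta$ be a standard Gaussian vector in $\mathbb R^B$, and put $\Gamma(W)=\mathrm E\exp(-\mathcal D(W\zeta)/8)$. Comparing densities on $\Omega_B$ gives $\mathcal I(B)\le(C\kappa)^m\Gamma(T)$.

By (10), $e^{-\mathcal D/8}$ is the characteristic function of a compound Poisson vector $\xi$. Hence $\Gamma(W)=\mathrm Ee^{-W^2\|\xi\|^2/2}$ is nonincreasing in $W$. Put $\Lambda=n/m$ and $W=\Lambda^2$. Then $W\le n^{\epsilon/5}\le T$, so $\Gamma(T)\le\Gamma(W)$.

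Lemma 17 and (2) give, with $\beta=cW^{-\eta}$,
$$\frac{\mathcal D(t)}8+\frac{\|t\|^2}{2W^2}\ge\beta\sum_J\Big(\min\big(1,U_{\tilde t}(j)^2\big)+\frac{U_{\tilde t}(j)^2}{W^2}\Big)-1.$$
Since $d_l\ge1$, changing variables from $t$ to $\tilde t$ yields
$$\Gamma(W)\le\frac C{W^m}\int_{\mathbb R^B}\prod_{j\in J}F(U_t(j))\,dt,\qquad F(x)=e^{-\beta(\min(1,x^2)+x^2/W^2)}.$$

Write $U_t(j)=\langle u_j,t\rangle$, so that $\|u_j\|^2\le4/\Lambda$. Discard any zero vectors $u_j$. By (11), the matrix $\Sigma=\sum_Ju_j\otimes u_j$ is at least $1/(8q)$ times the identity. Write $\Sigma^{-1/2}u_j=\sqrt{c_j}\,e_j$ with unit vectors $e_j$. Then $\sum c_je_j\otimes e_j$ is the identity, $\sum c_j=m$, and $c_j\le32q/\Lambda$.

For $F_j(x)=F(\sqrt{c_j}x)^{1/c_j}$, we have
$$\int F_j\le\sqrt{\pi/\beta}\,\big(1+We^{-\beta/c_j}\big)\le C\Lambda^\eta,$$
because $We^{-\beta/c_j}\le\Lambda^2\exp(-c\Lambda^{1-2\eta})$ is bounded. Substitute $x=\Sigma^{1/2}t$ and apply Result 15. This gives
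$$\Gamma(W)\le(C\Lambda^{\eta-2})^m\le(C/\Lambda)^m.$$
There are at most $(e\Lambda)^m$ sets of size $m$. So Case II contributes at most $\sum_{m>n^{1-\epsilon/10}}(C\kappa)^m$, where $C$ does not depend on $\kappa$. Choose $\kappa\le1/(2C)$. ∎

Let $\mathcal P_k$ be the real linear span of the bounded measurable functions that depend on $(X_j)_{j\notin J}$ and on at most $k$ other coordinates. The next proof extrapolates in a noise parameter, a standard device for functions of low degree; see [12].

**Lemma 19.** *For $P\in\mathcal P_k$ and $t\in\mathbb R^I$,*
$$|\mathrm E_0[Pe^{i\langle t,\lambda\rangle}]|\le6^ke^{-\mathcal D(t)/4}\,\mathrm E_0|P|.$$

*Proof.* Write $\langle t,\lambda\rangle=\sum u_jX_j$, and consider
$$F(z)=\mathrm E_0\Big[P\prod_{j\notin J}e^{iu_jX_j}\prod_{j\in J}\big(ze^{iu_jX_j}+(1-z)\phi(u_j)\big)\Big].$$
If a summand of $P$ does not depend on $X_j$, the $j$-th factor averages to $\phi(u_j)$. So $F$ is a polynomial of degree at most $k$.

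For $0\le z\le\frac12$ and $j\in J$, the $j$-th factor has modulus at most $(1+|\phi(u_j)|)/2$. Hence $|F|\le e^{-\mathcal D(t)/4}\mathrm E_0|P|$ on $[0,\frac12]$. Chebyshev's extremal inequality gives $|F(1)|\le(3+\sqrt8)^k\max_{[0,1/2]}|F|$. ∎

*Proof of Lemma 13.* Take $A_n$ from Lemma 16. Decrease $\kappa$ so that $|A_n|\ge\kappa n$ and $\kappa\le1/(300q)$. Put $k=\lfloor\kappa T^2\rfloor$ and
$$R=\prod_{l\in A}(1+h(\lambda_l))\ge0.$$

**Step 1. Exact independence.** Expanding the product gives
$$R-1=\sum_{\emptyset\ne B\subset A}\int_{\Omega_B}e^{i\langle t,\lambda\rangle}\prod_{l\in B}\hat h(t_l)\,dt.$$
By (13), $6^k\le e^{\mathcal D(t)/8}$ on each $\Omega_B$. Lemmas 18 and 19 therefore give
$$|\mathrm E_0[P(R-1)]|\le n^{-10}\mathrm E_0|P|\qquad(P\in\mathcal P_k).$$

We remove this error by duality, as O'Donnell and Zhao [16] do on the cube; see also [2]. By the Hahn–Banach theorem, there is a real function $L$ with $\|L\|_\infty\le n^{-10}$ and $\mathrm E_0[P(R-1-L)]=0$ for all $P\in\mathcal P_k$. Define
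$$\rho=\frac{R-L+n^{-10}}{1+n^{-10}}.$$
Then $\rho\ge0$ and $\mathrm E_0[P\rho]=\mathrm E_0P$ for all $P\in\mathcal P_k$. This proves (i). Also, $\mathrm E_0|\rho-R|\le4n^{-10}$.

**Step 2. Regularity.** It suffices to prove (6) with the weight $R$ in place of $\rho$. Fix $S$ and $t^0\in[-\tau,\tau]^S$, and let $R_S=\prod_{l\in A\cap S}(1+h(\lambda_l))$. The function $R_Se^{i\langle t^0,\lambda\rangle}$ is a superposition of exponentials $e^{i\langle t',\lambda\rangle}$ with $t'\in[-5\tau,5\tau]^S$. Its total absolute weight is at most $n^2$.

For nonempty $B\subset A\setminus S$ and $t\in\Omega_B$, we claim that
$$|\mathrm E_0e^{i\langle t+t',\lambda\rangle}|\le e^{-\mathcal D(t)/8}.$$
If $|B|\le n^{\epsilon/2}$, all coefficients of $\langle t+t',\lambda\rangle$ are $o(1)$. Their squares sum to at least $\|t\|^2/2$, by (2) and the disjointness of $B$ and $S$. So the left side is at most $e^{-\|t\|^2/6}$, which suffices.

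If $|B|>n^{\epsilon/2}$, then $\|t'\|^2=o(\mathcal D(t))$ by (13). Subadditivity gives $\mathcal D(t+t')\ge\mathcal D(t)/4$. The left side is at most $e^{-\mathcal D(t+t')/2}$, which proves the claim.

Expand the factors of $R$ outside $S$. The claim and Lemma 18 give
$$\mathrm E_0[Re^{i\langle t^0,\lambda\rangle}]=\mathrm E_0[R_Se^{i\langle t^0,\lambda\rangle}]+O(n^{-8}).$$
Apply Lemma 8 to each exponential in the superposition. The main terms give the product in (6). Since $|\hat h|\le1$, the errors total at most $C_\mu\omega_S(1+\int e^{-x^2/8}dx)^2$. This proves (ii), with a constant that does not depend on $q$. ∎

Property (i) lets us choose the size of $h$ after seeing the entries outside $J$. For large $q$, these entries nearly determine the ordinary fluctuation. We can therefore cancel it and put any other in its place.

**Lemma 20.** *Let $f=g+\psi\in\mathcal F_s$ with $s>1$, and let $n$ run through a fixed infinite set. Suppose that for every $q$ and $M$, and all large $n$, there are $(T,A,h)$ as in Lemma 13 with*
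$$\kappa T^2\ge k_n,\qquad b=2|A|\gamma(\psi h)\ge M\sqrt n,\qquad\tau^s/\sqrt n\to\infty.$$
*Then every law on $\mathbb R$ is the limit of $w_f$ along this set, for some $k_n$-wise independent inputs.*

*Proof.* Finitely supported laws with mean zero are weakly dense, since a small distant atom can correct the mean. Let $Y$ have such a law, and fix $\delta>0$. By a diagonal argument, it suffices to construct inputs, coupled with $Y$, such that $\limsup\mathrm E|w_f-Y|\le6\delta$.

Put $v=a_1^2+\sigma_f^2+1$. Choose a rounding map $x\mapsto[x]$ with finitely many values such that $\mathrm E|V-[V]|\le\delta$ whenever $\mathrm EV^2\le v$. Let $\mathcal Z$ be the finite set of possible values of $Y-[x]$.

Apply Lemma 12(i) with accuracy $\delta'\le\delta/|\mathcal Z|$ to obtain $Q$ and $M_n$. Take $\delta'$ small enough that $\lim\mathrm E_0w_Q^2<v$. Define
$$V=\mathrm E_0[w_Q\mid X_j,\ j\notin J].$$
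Lemma 7(i) and the conditional form of (3) give $\mathrm E_0(w_Q-V)^2\le C_Q/q$, with $C_Q$ independent of $q$. Fix $q$ so that this is at most $\delta'^2$. As $w_Q-V$ is a polynomial of bounded degree, the same bound holds under every density from Lemma 13.

Choose $(T,A,h)$ with $M>\max_{z\in\mathcal Z}|z|$. For $z\in\mathcal Z$, let $\rho_z$ be the density that Lemma 13 assigns to the function $(z\sqrt n/b)h$. By Lemma 12(i),
$$\limsup\mathrm E_0\Big[\rho_z\Big|\frac{\operatorname{Tr}f-M_n}{\sqrt n}-z-V\Big|\Big]\le2\delta'.\tag{14}$$

Given $Y$, let the input have density
$$\sum_{z\in\mathcal Z}\mathbf 1\{Y-[V]=z\}\,\rho_z.$$
For fixed $Y$, each indicator depends only on the entries outside $J$. By Lemma 13(i), this is a probability density and the input is $k_n$-wise independent. Also, $V$ keeps its law. Summing (14) over $z$ gives
$$\limsup\mathrm E\Big|\frac{\operatorname{Tr}f-M_n}{\sqrt n}-Y\Big|\le2\delta'|\mathcal Z|+\delta\le3\delta.$$
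Since $\mathrm EY=0$, centring by the mean at most doubles this bound. ∎

*Proof of Theorem 2.* Put $s=p+1$ and $\psi(x)=|x|^p\chi(x)$. Fix $0<\epsilon<\min(\frac1{2s},\frac12-\frac1{2s})$.

Since $p$ is not an even integer, the Fourier transform of $|x|^p$ is a nonzero multiple of $|t|^{-s}$ away from the origin. So there is a real Schwartz function $K$ with $\hat K$ supported in $1\le|t|\le4$, with $|K|,|\hat K|\le1$, and with $\int|x|^pK(x)\,dx>0$.

Take $A=A_n$ and $h(x)=\kappa K(Tx)$. These satisfy (a). By dominated convergence,
$$T^s\gamma(\psi h)\longrightarrow\frac\kappa{\sqrt{2\pi}}\int|x|^pK(x)\,dx,\qquad\text{so}\qquad b\asymp nT^{-s}.\tag{15}$$

For (ii), given $q$ and $M$, take $T=c'n^{1/(2s)}$ with $c'$ so small that $b\ge M\sqrt n$. Then $\tau^s/\sqrt n\to\infty$. Since $k_n=o(n^{1/s})$, eventually $\kappa T^2\ge k_n$. Lemma 20 applies.

In (i), sufficiency is Theorem 1, because $a_1=0$. For necessity, suppose $k_n\le C'n^{1/s}$ along a subsequence. Take $q=1$ and $T=(C'/\kappa)^{1/2}n^{1/(2s)}$. By (15), $b/\sqrt n\to\beta\in(0,\infty)$ along a further subsequence.

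Choose a fair sign $\xi$, and use the density from Lemma 13 for $\xi h$. This input is $k_n$-wise independent. Apply Lemmas 12(i) and 7 conditionally on $\xi$. They give $w_f\xrightarrow{d}\sigma_fZ+\beta\xi$ along the subsequence, with $Z$ and $\xi$ independent. The characteristic function of this limit has zeros, so the limit is not Gaussian. ∎

## 4. Proofs of Theorems 3 and 4

*Proof of Theorem 3.* The first assertion follows from Theorem 1. For the second, write $s=s(f)$ and $f=g+\psi$. Choose $\epsilon>0$ so small that $\vartheta=(\frac12-\frac\epsilon9)/s$ satisfies
$$\epsilon<\vartheta<\tfrac12-\epsilon,\qquad2\vartheta>\alpha.$$
Then choose $1<s_-<s<s_+$ so close to $s$ that
$$1-\epsilon/10-\vartheta s_+>\tfrac12,\qquad(\vartheta+\epsilon/8)s_->\tfrac12.\tag{16}$$

Let $G$ be the product of $\psi$ and the Gaussian density. By Result 11, $G\notin B^{s_+}_{1,\infty}$. Hence $\|G_{4T}-G_{2T}\|_1\ge T^{-s_+}$ for a sequence of $T$ tending to infinity. For these $T$, put $n=\lceil T^{1/\vartheta}\rceil$.

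We have $G_{4T}-G_{2T}=K_T*G$, where $K_T(x)=TK(Tx)$. Here $K$ is a real even Schwartz function with $\hat K$ supported in $1\le|t|\le4$. Let $\Omega$ be a bounded open interval containing the support of $G$, and define
$$h=c'K_T*\big(\mathbf 1_\Omega\operatorname{sign}(K_T*G)\big).$$
For a small fixed $c'$, both $|h|$ and $|\hat h|$ are at most one. The integral of $|K_T*G|$ outside $\Omega$ decays faster than every power of $T$. Therefore
$$\gamma(\psi h)=c'\int_\Omega|K_T*G|\ge\tfrac12c'T^{-s_+}.$$

Given $q$, take any $A\subset A_n$ with $|A|=\lfloor n^{1-\epsilon/10}\rfloor$. Then (b) holds, and eventually $\kappa T^2\ge n^\alpha$. By (16), both $b/\sqrt n$ and $\tau^{s_-}/\sqrt n$ tend to infinity. Apply Lemma 20 to $f\in\mathcal F_{s_-}$. ∎

*Proof of Theorem 4.* Write $\mathbf 1_{(-\infty,y]}=g+\psi$, where $\psi(x)=\mathbf 1\{x\le y\}\chi(x-y)$. Then $g\in\mathcal F_\infty$. All $k_n$-wise independent inputs are regular with data $(c\sqrt{k_n},\emptyset,0)$. Since $\sqrt n\log n=o(n/\sqrt{k_n})$, Lemma 12(ii) gives the upper bound.

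For the lower bound, apply Lemma 13 with $\epsilon/3$ in place of $\epsilon$. Take $q=1$, $T=\sqrt{k_n/\kappa}$ and $A=A_n$. Choose $K$ as in the proof of Theorem 2, but with the last condition replaced by $\int_{-\infty}^0K>0$. This is possible because the Fourier transform of a step function does not vanish away from the origin.

Put $h(x)=\kappa K(T(x-y))$. Dominated convergence gives
$$b_n:=2|A|\gamma(\psi h)\asymp n/T\asymp n/\sqrt{k_n}.$$
Choose a fair sign $\xi$ and use the density for $\xi h$. This input is $k_n$-wise independent. Since $\tau/T\to\infty$, Lemma 12(ii) gives $\mathrm E|\mathcal N_n-M_n-\xi b_n|=o(b_n)$. Hence
$$\mathrm E\Big|\frac{\mathcal N_n-\mathrm E\mathcal N_n}{b_n}-\xi\Big|\longrightarrow0,$$
which proves both remaining assertions. ∎
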